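# The Sample Complexity of Causal Inference with Selectively Deconfounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a confounder is hidden, no amount of treatment–outcome data determines the average treatment effect (ATE). Gan, Li, Lipton and Tayur proposed revealing the confounder for a few samples, chosen by their treatment and outcome. For a $k$-valued confounder whose conditional probabilities are at least $\beta$, they showed that $O(k^2\log(k/\delta)/(\beta^2\epsilon^2))$ revealed samples give error $\epsilon$ with probability $1-\delta$. We determine the minimax sample complexity up to universal constants, over all estimators and all adaptive selection policies. The result covers every treatment–outcome distribution, every $k$ and $\beta$, and every $\epsilon$ below an explicit threshold. When $k\beta\le1/2$, the answer is $\Gamma^2\log(1/\delta)/(\beta\epsilon^2)$ for an explicit $\Gamma\le1$, and its order does not depend on $k$. A second, logarithmic term appears as $k\beta\to1$. For $k\beta\le 1/2$ we also characterize every fixed policy, and find that the previously recommended one can lose an unbounded factor. Finally, we give a policy that attains the optimal leading constant as $\epsilon$ and then $\beta$ tend to zero.

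## 1 Introduction

Treatments and outcomes are often recorded routinely, while a confounder such as a genotype is measured only at a price. Gan et al. (2021) model this by taking the distribution of treatment and outcome to be known and letting the analyst *deconfound* $m$ samples of their choice. Their main guarantee (Theorem 5 and Corollary 2 there) is that an *outcome-weighted* policy succeeds in the worst case with
$$m=\frac{25k^2\ln(8k/\delta)}{\beta^2\epsilon^2}.$$

This leaves two questions. The first is: *how many deconfounded samples are really needed?* We prove matching upper and lower bounds (Theorem 2). For $k\beta\le1/2$, they remove the dependence on $k$ and one power of $1/\beta$. They also show exactly how the known treatment–outcome distribution affects the cost.

The second is: *which samples should be deconfounded?* We compute the worst-case cost of every fixed policy (Theorem 3). An equal split over the four treatment–outcome groups is always optimal in order, whereas outcome weighting can be arbitrarily worse when outcomes are rare. We then find the policy with the best leading constant for small $\beta$ (Theorem 4). It can be computed from the confounded data alone, and adaptive policies cannot improve on its constant.

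## 2 Related Work

The model and the three benchmark policies below are due to Gan et al. (2021). Their Theorem 6 states a lower bound proportional to $\beta^{-2}$. Our upper bounds show that it cannot hold with a constant independent of $\beta$. Its proof treats the divergence between $\mathrm{Bernoulli}(\beta)$ and $\mathrm{Bernoulli}(\beta+\gamma)$ as being of order $\gamma^2$, whereas for small $\gamma$ the order is $\gamma^2/\beta$.

The closest later bounds concern i.i.d. fully observed data with propensity scores in $[\alpha,1-\alpha]$. Zeng et al. (2024) show that the plug-in estimator needs $O(k/(\alpha\epsilon)+1/(\alpha\epsilon^2))$ samples at constant confidence. Choo et al. (2024) give a high-probability bound with an additional $k/\epsilon^2$ term. For fixed $\alpha$, Tan and Syrgkanis (2026) report an estimator that gains a logarithmic factor and matches the lower bound of Zeng et al. In our model with balanced groups, $\alpha$ can be of order $\beta$. The bound of Zeng et al. then gives the order $1/(\beta\epsilon^2)$ for bounded $k$, but it grows linearly in $k$. Their class allows arbitrarily rare categories, so its minimax rate is a different question from ours.

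Selective deconfounding is also a two-phase design. There, asymptotic variance is minimized by a Neyman allocation, which depends on the unknown distribution (Wang et al., 2023; Harada and Taguri, 2025).

We borrow several ideas. Thresholding for quadratic functionals over sparse classes is studied by Collier et al. (2017). Our sparse-mixture lower bound uses the second-moment method, as in Baraud (2002) and Bhattacharya and Mukherjee (2021). Our asymptotic lower bound follows Armstrong (2022) in using a submodel on which all sampling decisions are equally informative.

To our knowledge, what is new here is (i) matching finite-sample bounds for selective deconfounding, (ii) the worst-case cost of each fixed policy, and (iii) an explicit minimax policy.

## 3 Methods and Theory

Let $T,Y\in\{0,1\}$ and $Z\in[k]$, with $k\ge2$. The probabilities $a_{yt}=P(Y=y,T=t)>0$ are known, which corresponds to infinite confounded data. Deconfounding a sample from group $(y,t)$ yields an independent draw from $q_{yt}=P_{Z\mid Y=y,T=t}$. The target is
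$$\mathrm{ATE}=\sum_z\big(P(Y=1\mid T=1,z)-P(Y=1\mid T=0,z)\big)P_Z(z).$$

For $0<\beta<1/k$, let $\mathcal Q_\beta$ consist of all $\mathbf q=(q_{yt})$ with every entry at least $\beta$. This is the class of Gan et al. Put
$$s=1-k\beta,\qquad b=\beta+s,$$
so that all entries lie in $[\beta,b]$.

A procedure is *accurate* if $P(|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge\epsilon)<\delta$ for every $\mathbf q\in\mathcal Q_\beta$. Let $m^*$ be the least budget of an accurate procedure, which may be randomized and adaptive. A *fixed policy* is a positive probability vector $\mathbf x=(x_{yt})$. With budget $m$, it draws $n_{yt}=\lceil mx_{yt}\rceil$ samples from group $(y,t)$. Let $m^*(\mathbf x)$ be the least $m$ at which it admits an accurate estimator.

Throughout, $\delta\le1/8$, $L=\ln(1/\delta)$, $\bar t=1-t$ and $\ln_+=\max(\ln,0)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

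Write $\pi_t=a_{0t}+a_{1t}$ and $w_{yt}=a_{yt}/\pi_t$. The benchmark policies are:

1. **Natural (NSP):** $x_{yt}=a_{yt}$.
2. **Uniform (USP):** $x_{yt}=1/4$.
3. **Outcome-weighted (OWSP):** $x_{yt}=w_{yt}/2$.

Let $\theta_t=\min_yw_{yt}\le1/2$. In arm $t$, call a group attaining this minimum *rare* and the other *common*. Denote their confounder distributions by $u_t$ and $v_t$. Define, coordinatewise,
$$p_t=\theta_tu_t+(1-\theta_t)v_t,\qquad \mu_t=\frac{\theta_tu_t}{p_t},\qquad g_t=\mu_t-\theta_t=\frac{\theta_t(1-\theta_t)(u_t-v_t)}{p_t}.$$
Since $P_Z=\pi_0p_0+\pi_1p_1$ and $\langle p_t,g_t\rangle=0$,
$$\mathrm{ATE}=w_{11}-w_{10}+\sum_t\pm\pi_{\bar t}\psi_t,\qquad \psi_t=\langle p_{\bar t},g_t\rangle=\langle p_{\bar t}-p_t,g_t\rangle.\tag{1}$$
The signs are known, as they depend only on $t$ and on which outcome is rare.

### 3.1 Sample Complexity

**The Plug-in Estimator.** We start with the estimator of Gan et al., which substitutes the empirical distributions into (1). We set $\hat\mu_t(z)=\theta_t$ when $\hat p_t(z)=0$. Let
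$$\lambda_t=\sum_y\frac{w_{yt}}{x_{yt}},\qquad \chi_t=\sum_z\frac{p_{\bar t}(z)^2}{p_t(z)},\qquad \omega_t=\sum_z\frac{p_{\bar t}(z)}{p_t(z)}.$$

**Theorem 1 (Instance-Specific Upper Bound).** *For every fixed policy and every $\mathbf q$ with $p_0,p_1>0$, with probability greater than $1-\delta$,*
$$|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\lesssim\sum_t\pi_{\bar t}\left(\sqrt{\frac{(\lambda_t\chi_t+\lambda_{\bar t})L}{m}}+\frac{\lambda_t\omega_t}{m}\right).$$

The proof (Appendix A.2) avoids a union bound over categories. We have $\lambda_t=4$ for USP and OWSP, $\lambda_t=2/\pi_t$ for NSP, and $\chi_t\le\omega_t\le1/\min_zp_t(z)$. For $\epsilon\le1$, it therefore suffices to take $m$ of order
$$\frac{L}{\epsilon^2\min_{t,z}P(z\mid t)}\quad\text{(USP, OWSP)},\qquad \frac{L}{\epsilon^2\min_{t,z}P(t,z)}\quad\text{(NSP)}.$$
On every instance, these improve Theorems 3 and 5 of Gan et al. by a factor of order at least $k^3$.

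**The Minimax Rate.** Define
$$\rho_t=\min\Big\{1,\frac{\theta_tb}{\beta}\Big\},\qquad \Gamma=\max_t\pi_{\bar t}\rho_t,\qquad \Gamma_0=\max_t\pi_{\bar t}\theta_t,\qquad D=\frac{\Gamma s^2}{b}.$$
Note that $\theta_t\le\rho_t$ and $\Gamma_0\le\Gamma\le\Gamma_0b/\beta$. By (1) and Lemma 1 in the appendix, the ATE is within $8D$ of $w_{11}-w_{10}$. So no deconfounding is needed when $\epsilon>8D$. Our main result is the following.

**Theorem 2 (Matching Upper and Lower Bounds).** *There is a universal $c>0$ with the following property. Suppose that $\epsilon\le cD$ and, if $s^2<\beta$, that also $\epsilon\le cs\Gamma_0$. Then*
$$m^*\asymp m^*(\mathrm{USP})\asymp\frac{s^2}{\beta\epsilon^2}\left(\Gamma^2\ln\frac1\delta+\Gamma_0^2\ln_+\frac{\beta\epsilon^2}{s^4\Gamma_0^2}\right).\tag{2}$$
*If $s^2\ge\beta$, the second term can be dropped. In particular, for $k\beta\le1/2$,*
$$m^*\asymp\frac{\ln(1/\delta)}{\beta\epsilon^2}\,\max_t\ \pi_{\bar t}^2\min\Big\{1,\frac{\theta_t}{\beta}\Big\}^2.$$

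The upper bound (Appendix A.3) thresholds an estimate of $g_t$ and averages it over fresh samples. The lower bound (Appendix A.4) combines a two-point construction with a sparse mixture.

The second term can dominate. For $a_{yt}=1/4$, $\beta=1/(k+1)$ and $\epsilon=cD$, the complexity is of order $k\ln(k/\delta)$.

The additional condition on $\epsilon$ is automatic when $s\le\beta$. It costs only a constant factor when $\theta_0,\theta_1$ are bounded below. It is a real restriction only when $\beta<s<\sqrt\beta$ and some outcome is rare.

### 3.2 Sample Selection Policies

**Comparing Fixed Policies.** For each group, let
$$V_{yt}=\pi_{\bar t}^2\rho_t^2\Big(1+\frac{w_{yt}}\beta\Big)+a_{yt}^2\rho_{\bar t}^2.$$
The first term is the group's contribution to learning the outcome regression in its own arm. The second is its contribution to learning the weights for the other arm.

**Theorem 3 (Every Fixed Policy).** *There is a universal $c>0$ such that, if $k\beta\le1/2$ and $\epsilon\le c\min_{y,t}a_{yt}\rho_{\bar t}$, every fixed policy satisfies*
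$$m^*(\mathbf x)\asymp\frac{L}{\epsilon^2}\sum_{y,t}\frac{V_{yt}}{x_{yt}}.$$

The proof is in Appendix A.5. Since $1/\theta_t+1/\beta\asymp1/(\beta\rho_t)$ in this range, substitution gives Table 1.

| Policy | Order of $\epsilon^2m^*/L$ |
|---|---|
| NSP | $\max_t\big(\pi_{\bar t}^2\rho_t/(\pi_t\beta)+\pi_{\bar t}\rho_t^2\big)$ |
| OWSP | $\max_t\pi_{\bar t}^2\rho_t/\beta$ |
| USP, and the best adaptive policy | $\max_t\pi_{\bar t}^2\rho_t^2/\beta$ |

*Table 1: Worst-case sample complexities. Each entry is both an upper and a lower bound.*

If $\theta_0=\theta_1=\theta\le\beta$, then $m^*(\mathrm{OWSP})/m^*(\mathrm{USP})\asymp\beta/\theta$, which is unbounded. This reverses the ranking suggested by the upper bounds of Gan et al.

**The Optimal Policy.** USP with budget $4m$ can simulate any policy with budget $m$, so any gain over USP lies in the constant. To find the best constant, define
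$$\phi_\theta(r)=\mu(1-\mu)\Big(1+\frac1r\Big),\qquad\text{where }\mu=\frac{\theta r^2}{1-\theta+\theta r^2}.$$
Let $r_t$ maximize $\phi_{\theta_t}$ on $[1,\infty)$. Put $\kappa_t=\phi_{\theta_t}(r_t)$ and $S=\sum_t\pi_{\bar t}\kappa_t$. The policy $\mathbf x^*$ gives arm $t$ the share $\pi_{\bar t}\kappa_t/S$. It divides that share between the rare and common groups in the ratio $1:r_t$.

**Theorem 4 (Sharp Constant).** *Fix $(a_{yt})$, $k$ and $\delta$. Let $\zeta=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. As $\beta\to0$,*
$$(1-o(1))\frac{\zeta^2S^2}{\beta}\le\liminf_{\epsilon\to0}\epsilon^2m^*\le\limsup_{\epsilon\to0}\epsilon^2m^*(\mathbf x^*)\le(1+o(1))\frac{\zeta^2S^2}{\beta}.$$
*For any fixed policy $\mathbf x\ne\mathbf x^*$, the lower bound holds for $m^*(\mathbf x)$ with the additional factor $\sum_{y,t}(x^*_{yt})^2/x_{yt}>1$.*

The proof (Appendix A.6) exhibits a saddle point. As an example, if $\theta_0=\theta_1=1/2$, then $r_t=1$ and $x^*_{yt}=\pi_{\bar t}/2$. Each arm is then sampled in proportion to the size of the *other* arm. In this example USP and OWSP lose a factor of at least $2(\pi_0^2+\pi_1^2)$.

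## 4 Conclusion

We have determined the minimax cost of selective deconfounding, compared all fixed policies, and identified the asymptotically optimal one. We have not treated finite confounded data, where a rare group may contain too few samples to deconfound. We also leave open the rate at the coarse accuracies $s\Gamma_0\ll\epsilon\ll D$ when $\beta<s<\sqrt\beta$.

## References

- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Bhattacharya, B. and Mukherjee, R. (2021). Sparse uniformity testing. arXiv:2109.10481.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Choo, D., Squires, C., Bhattacharyya, A. and Sontag, D. (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.
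- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Gan, K., Li, A., Lipton, Z. and Tayur, S. (2021). Causal inference with selectively deconfounded data. *AISTATS*. arXiv:2002.11096.
- Harada, K. and Taguri, M. (2025). Efficient estimation of weighted treatment effects under two-phase sampling. arXiv:2511.06808.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, R., Wang, Q. and Miao, W. (2023). A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596.
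- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A Proofs

### A.1 Classical Results

Write $\|X\|_{\rm sg}=\inf\{\sigma>0:\mathbb Ee^{X^2/\sigma^2}\le2\}$ for the sub-Gaussian norm. We use its standard tail and moment generating function bounds, the inequalities of Hoeffding, Bernstein and Chernoff, and the following facts.

**(F1) Okamoto's inequality.** If $n\hat u\sim\mathrm{Bin}(n,u)$, then $P(|\sqrt{\hat u}-\sqrt u|\ge h)\le2e^{-nh^2}$. This follows from Chernoff's bound and $\mathrm{KL}(\mathrm{Ber}(u')\|\mathrm{Ber}(u))\ge(\sqrt{u'}-\sqrt u)^2$. Hence $\|\sqrt{\hat u}-\sqrt u\|_{\rm sg}\lesssim n^{-1/2}$.

**(F2) Negative association** (Joag-Dev and Proschan, 1983). Multinomial counts are negatively associated. The property is preserved by negating all variables, by independent unions, and by taking nondecreasing functions of disjoint subsets. For such variables, $\mathbb Ee^{h\sum X_i}\le\prod\mathbb Ee^{hX_i}$ for all real $h$.

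**(F3) Weakly self-bounding functions** (Boucheron et al., 2013, Theorem 6.19). Let $W\ge0$ be a function of independent variables, and let $W_i\le W$ not depend on the $i$th variable. If $\sum_i(W-W_i)^2\le\alpha_1W+\alpha_2$ with $\alpha_1,\alpha_2\ge0$, then for $h>0$,
$$P(W\ge\mathbb EW+h)\le\exp\left(-\frac{h^2}{2\alpha_1\mathbb EW+2\alpha_2+\alpha_1h}\right).$$

**(F4) Two-point bound.** Suppose the ATEs of two instances in $\mathcal Q_\beta$ differ by at least $2\epsilon$. For an accurate procedure, the Bretagnolle–Huber inequality shows that the two laws of the transcript have $\mathrm{KL}\ge\ln(1/(4\delta))\ge L/3$. If the instances differ in one group only, this divergence is the expected number of draws from that group times the divergence of one draw.

**(F5) Local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that under $P_{m,0}$,
$$\ln(dP_{m,h}/dP_{m,0})=h\Delta_m-h^2/2+o_P(1),\qquad\Delta_m\Rightarrow N(0,1).$$
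Let $\vartheta_m(h)=\vartheta+h\sigma/\sqrt m+o(m^{-1/2})$ with $\sigma>0$. Then, for any estimators and any $\nu>0$,
$$\sup_{I\subset\mathbb R\text{ finite}}\liminf_m\max_{h\in I}P_{m,h}\big(\sqrt m|\hat\vartheta_m-\vartheta_m(h)|>\nu\big)\ge2\Phi(-\nu/\sigma).$$

### A.2 Proof of Theorem 1

We have
$$\hat\psi_t-\psi_t=\langle p_{\bar t},\hat g_t-g_t\rangle+\langle\hat p_{\bar t}-p_{\bar t},\hat g_t\rangle.\tag{3}$$
Conditionally on the data from arm $t$, Hoeffding's inequality bounds the squared sub-Gaussian norm of the second term by a constant times $\sum_yw_{y\bar t}^2/n_{y\bar t}\le\lambda_{\bar t}/m$. We bound the first term in three steps.

**Step 1: One category.** Fix $t,z$ and drop them from the notation. Let $X=(\sqrt{(1-\theta)v},\sqrt{\theta u})$ have polar angle $\varphi$. Then $|X|^2=p$ and $\mu=\sin^2\varphi$, so
$$|\hat\mu-\mu|\le|\sin(\hat\varphi-\varphi)|\le|\hat X-X|/\sqrt p.$$
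The outer inequality also holds if $\hat X=0$. By (F1),
$$\|\hat\mu_t(z)-\mu_t(z)\|_{\rm sg}^2\lesssim\frac{\lambda_t}{mp_t(z)}.\tag{4}$$

**Step 2: Bias.** The variable $\hat p(\hat\mu-\mu)=\theta\hat u-\mu\hat p$ has mean zero, and $\operatorname{Var}\hat p\le p\lambda_t/m$. By Cauchy–Schwarz and (4),
$$|\mathbb E\hat\mu-\mu|=\big|\mathbb E[(\hat\mu-\mu)(1-\hat p/p)]\big|\lesssim\lambda_t/(mp).$$
So the first term of (3) has mean $O(\lambda_t\omega_t/m)$.

**Step 3: Fluctuation.** The variable $\hat\mu_t(z)$ is nondecreasing in $(\hat u_t(z),-\hat v_t(z))$, including at zero counts. By (F2), these variables are negatively associated across $z$. With (4), the centered first term of (3) therefore has squared sub-Gaussian norm $O(\lambda_t\chi_t/m)$. Summing over $t$ in (1) completes the proof. ∎

### A.3 Proof of Theorem 2: Upper Bound

Let $\bar g_t$ be computed from the formula for $g_t$ after clipping every entry of $\hat u_t$ and $\hat v_t$ to $[\beta,b]$. We drop the subscript $t$ where possible.

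**Lemma 1.** *For $(u,v)\in[\beta,b]^2$, we have $0\le\mu\le\rho$ and*
$$|g|\le\min\{\theta|u-v|/\beta,\ 2\rho s/b\}.$$
*With $n_u$ draws from the rare group and $n_v$ from the common group,*
$$\|\bar g(z)-g(z)\|_{\rm sg}^2\lesssim\frac{\rho\theta}{\beta n_u}+\frac{\rho^2}{\beta n_v}.$$

*Proof.* Since $p\ge\beta$, we have $\mu\le\rho$ and $|g|\le\theta|u-v|/\beta\le\theta s/\beta$. If $\rho<1$, the last quantity equals $\rho s/b$. If $\rho=1$, then $b\ge2\beta$, so $2\rho s/b\ge1\ge|g|$. Next,
$$\Big|\frac{\partial\mu}{\partial\sqrt u}\Big|^2\le\frac{4\mu^2}{u}=\frac{4\mu\theta}p\le\frac{4\rho\theta}\beta,\qquad \Big|\frac{\partial\mu}{\partial\sqrt v}\Big|^2\le\frac{4\mu^2}v\le\frac{4\rho^2}\beta.$$
Clipping does not increase $|\sqrt{\hat u}-\sqrt u|$ or $|\sqrt{\hat v}-\sqrt v|$, so (F1) gives the claim. ∎

Put
$$\eta=\frac{\epsilon}{s\Gamma_0},\qquad\Lambda=\ln_+\frac{\beta\eta^2}{s^2}.$$
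If $s^2\ge\beta$, then $\Lambda\le\eta^2\le\Gamma^2/\Gamma_0^2$, because $\epsilon\le D\le s\Gamma$. So in this case the second term in (2) is dominated by the first.

**Step 1: The estimator.** For a large universal constant $K\ge6$, let
$$n=\left\lceil\frac{Ks^2(\Gamma^2L+\Gamma_0^2\Lambda)}{\beta\epsilon^2}\right\rceil.$$
Draw two independent batches of $n$ samples from each group, which is USP with budget $8n$. Since $\epsilon\le D$ and $\Gamma_0\le\Gamma$,
$$\frac Ln\le\frac{\beta s^2}{b^2}\le\min\Big\{\beta,\ s,\ \frac{s^2}b\Big\},\qquad n\beta\eta^2\ge6(L+\Lambda).\tag{5}$$
Set $\tau=0$ if $s^2\ge\beta$, and $\tau=\sqrt{6\beta\Lambda/n}$ otherwise. In the latter case $\eta\le1$, so (5) gives $\tau\le\beta$.

From the first batch compute
$$\tilde g=\operatorname{sign}(\bar g)\,\big(|\bar g|-\theta\tau/\beta\big)_+.$$
From the second batch compute the empirical estimate $\hat d$ of $d=p_{\bar t}-p_t$. Estimate $\psi_t$ by $\langle\hat d,\tilde g\rangle$ and substitute into (1).

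Below, *with high probability* means with probability at least $1-\delta/20$. We use fourteen such events in total.

**Step 2: The expected size of the thresholded counts.** Let $W=\|(\hat u-\beta-\tau)_+\|_2$, computed from the first batch. We claim that $\mathbb EW\le2s$.

The distribution $u$ is a mixture of the uniform distribution, with weight $1-s$, and another distribution, with weight $s$. Thus $n\hat u=N+R$, where $N_z\sim\mathrm{Bin}(n,\beta)$ and $\mathbb E\|R\|_1=ns$. Hence
$$\mathbb EW\le s+\sqrt{k\,\mathbb E(N_1/n-\beta-\tau)_+^2}.$$
If $s^2\ge\beta$, the expression under the root is at most $k\beta/n\le1/n\le\beta\le s^2$.

Otherwise, Chernoff's bound gives $P(N_1/n>\beta+\tau)\le e^{-n\tau^2/(3\beta)}=e^{-2\Lambda}$. Also $\mathbb E(N_1-n\beta)^4\le4(n\beta)^2$, since $n\beta\ge1$. By Cauchy–Schwarz and (5), the expression under the root is at most
$$\frac{2k\beta}ne^{-\Lambda}\le\frac{2s^2}{n\beta\eta^2}\le s^2.$$
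This proves the claim.

**Step 3: Concentration.** Let $W_i\le W$ be the value obtained by deleting the $i$th draw $Z_i$, while still dividing counts by $n$. If $W>0$, put $f=(\hat u-\beta-\tau)_+/W$. This is a nonnegative unit vector, so $W_i\ge W-f(Z_i)/n$. Therefore
$$\sum_i(W-W_i)^2\le\frac1n\sum_z\hat u(z)f(z)^2\le\frac{\max_z\hat u(z)}n\le\frac{W+\beta+\tau}n.$$
The resulting bound is trivial if $W=0$. By (F3) and (5), with high probability
$$W\lesssim s+\sqrt{bL/n}+L/n\lesssim s.$$
The same holds with $\hat v$ in place of $\hat u$.

Lemma 1 gives $|\bar g|\le(\theta/\beta)(\max(\hat u,\hat v)-\beta)_+$. Hence $|\tilde g|\le(\theta/\beta)(\max(\hat u,\hat v)-\beta-\tau)_+$. On the events above,
$$\|\tilde g\|_2\lesssim\theta s/\beta,\qquad\|\tilde g\|_\infty\le2\rho s/b.\tag{6}$$

**Step 4: The error.** Write
$$\langle\hat d,\tilde g\rangle-\psi_t=\langle d,\bar g-g\rangle+\langle d,\tilde g-\bar g\rangle+\langle\hat d-d,\tilde g\rangle.$$
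We have $\|d\|_1\le2s$. By Lemma 1 and the triangle inequality for $\|\cdot\|_{\rm sg}$, the first term is $O(s\rho\sqrt{L/(n\beta)})$ with high probability. The second is at most $2s\theta\tau/\beta\lesssim s\theta\sqrt{\Lambda/(n\beta)}$ in absolute value.

For the third, condition on a first batch satisfying (6). For each of the four group distributions $q$,
$$\sum_zq(z)\tilde g(z)^2\le\beta\|\tilde g\|_2^2+s\|\tilde g\|_\infty^2\lesssim\rho^2s^2/\beta,$$
where we used $s\beta\le b^2$. By Bernstein's inequality and (5), with high probability
$$|\langle\hat q-q,\tilde g\rangle|\lesssim s\rho\sqrt{\frac L{n\beta}}+\frac{s\rho L}{bn}\lesssim s\rho\sqrt{\frac L{n\beta}}.$$

Multiply by $\pi_{\bar t}$ and sum over $t$. With probability greater than $1-\delta$, the total error is at most a constant times
$$s\sqrt{\frac{\Gamma^2L+\Gamma_0^2\Lambda}{n\beta}}\le\frac\epsilon{\sqrt K}.$$
That constant does not depend on $K$, so the procedure is accurate for large $K$. ∎

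### A.4 Proof of Theorem 2: Lower Bound

For $\xi\in[\beta,b]$, let $Q(\xi)=(\xi,\ \beta+b-\xi,\ \beta,\dots,\beta)$.

**Lemma 2.** *Fix an arm $t$.*

*(a) For $0<h\le s/b$, there are two instances in $\mathcal Q_\beta$, differing only in $v_t$, with one-draw divergence at most $2\beta h^2$ and ATE gap at least $\pi_{\bar t}\rho_tsh/36$.*

*(b) If $s\ge1/2$ and $0<h\le1$, there are two instances in $\mathcal Q_\beta$, differing only in $u_t$, with one-draw divergence at most $\min(1,\beta/\theta_t)h^2$ and ATE gap at least $\pi_{\bar t}\rho_th/128$.*

*Proof.* Suppose both groups in arm $t$ have the form $Q(\cdot)$, and we change one argument. The resulting change $\Delta$ in $\mu_t$ has opposite signs at $z=1$ and $z=2$.

Give both groups in arm $\bar t$ the distribution $Q(b)$, or give both $Q(\beta)$. In either case $g_{\bar t}=0$. Since
$$\langle Q(b)-Q(\beta),\Delta\rangle=s(\Delta(1)-\Delta(2)),$$
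one of these two choices gives an ATE gap of at least $\pi_{\bar t}s|\Delta(1)|/2$.

Put $\ell=\min(b,\beta/\theta)=\rho\beta/\theta$. We bound each KL divergence by the $\chi^2$ divergence.

(a) Take $u=Q(\ell)$, and change $v$ from $Q(\beta)$ to $Q(\beta+h\beta)$. This is allowed because $h\beta\le\min(s,\beta)$. The divergence is at most $2\beta h^2$. In both instances $p(1)\le3\beta$, so
$$|\Delta(1)|\ge\frac{\theta(1-\theta)\ell h\beta}{9\beta^2}\ge\frac{\rho h}{18}.$$

(b) Here $\beta\le1/4$, so $\ell\ge2\beta$. Take $v=Q(\beta)$, and change $u$ from $Q(\ell/2)$ to $Q(\ell/2+h\ell/4)$. The divergence is at most $(h\ell/4)^2(2/\ell+4/\ell)\le\ell h^2$. In both instances $p(1)\le2\beta$, so
$$|\Delta(1)|\ge\frac{\theta(1-\theta)\beta h\ell/4}{4\beta^2}\ge\frac{\rho h}{32}.\qquad∎$$

We now prove the lower bound, taking $c\le1/128$.

**Step 1: The first term.** Apply Lemma 2(a) to an arm attaining $\Gamma$, with $h=72\epsilon/(s\Gamma)\le s/b$. By (F4), every accurate adaptive procedure has $2m\beta h^2\ge L/3$. Thus $m\gtrsim s^2\Gamma^2L/(\beta\epsilon^2)$.

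**Step 2: Sparse alternatives.** For the second term we may assume $s^2<\beta$ and $\Lambda>0$. The hypotheses and $D\le\Gamma_0s^2/\beta$ give $\eta\le c\min(1,s/\beta)$. Also $s^2<\beta\eta^2$, so $k\beta=1-s\ge1/2$. Set
$$j=\lfloor s/(64\eta\beta)\rfloor\ge1,\qquad\gamma=s/j.$$
Then
$$64\eta\beta\le\gamma\le128\eta\beta\le\beta,\qquad j^2/k\le e^{-\Lambda}/2048.\tag{7}$$

Let $t$ attain $\Gamma_0$. In the null instance all four distributions are uniform, so $\psi_0=\psi_1=0$. For $A\subset[k]$ with $|A|=j$, the alternative keeps $v_t$ uniform and gives the other three groups the distribution $U_A=\beta+\gamma\mathbf 1_A$.

Under the alternative, $\psi_{\bar t}=0$ and $p_{\bar t}-p_t=(1-\theta_t)(u_t-v_t)$. On $A$ we have $u_t-v_t=\gamma(1-j/k)\ge\gamma/2$ and $p_t\le2\beta$. Hence
$$\psi_t=\theta_t(1-\theta_t)^2\sum_z\frac{(u_t(z)-v_t(z))^2}{p_t(z)}\ge\frac{\theta_ts\gamma}{32\beta}\ge2\theta_ts\eta.$$
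So every alternative has an ATE at least $2\epsilon$ away from that of the null.

**Step 3: Indistinguishability.** Any adaptive procedure with budget $m$ can be simulated from $m$ i.i.d. draws of the distribution shared by the three groups. An accurate procedure thus distinguishes $m$ uniform draws from the mixture $\mathbb E_AU_A^{\otimes m}$, where $A$ is uniformly random. These two laws must be at total variation distance at least $1-2\delta\ge3/4$.

Direct expansion gives $k\langle U_A,U_{A'}\rangle=1-s^2+k\gamma^2|A\cap A'|$. For independent $A,A'$, the overlap is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(j,j/k)$ (Hoeffding, 1963, Theorem 4). The $\chi^2$ divergence of the mixture from the null therefore satisfies
$$1+\chi^2\le\mathbb Ee^{mk\gamma^2|A\cap A'|}\le\exp\Big(\frac{j^2}ke^{mk\gamma^2}\Big).$$
If $mk\gamma^2\le\Lambda$, then (7) gives $\chi^2\le e^{1/2048}-1$. This is a contradiction, because total variation is at most $\frac12\sqrt{\chi^2}$. Hence
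$$m>\frac\Lambda{k\gamma^2}\ge\frac{\Lambda}{128^2\beta\eta^2}=\frac{s^2\Gamma_0^2\Lambda}{128^2\beta\epsilon^2}.\qquad∎$$

### A.5 Proof of Theorem 3

Here $b\ge s\ge1/2$.

**Step 1: Upper bound.** Estimate $\psi_t$ by $\langle\hat p_{\bar t},\bar g_t\rangle$, and use (3) with $\bar g_t$ in place of $\hat g_t$. Note that
$$\frac{\rho_t\theta_t}{\beta}=\rho_t^2\max\Big(\frac{\theta_t}\beta,\frac1b\Big)\le2\rho_t^2\Big(1+\frac{\theta_t}\beta\Big).$$
By Lemma 1, the first term of (3) has squared sub-Gaussian norm at most a constant times $\rho_t^2\sum_y(1+w_{yt}/\beta)/n_{yt}$.

The entries of $\bar g_t$ lie in an interval of length $\rho_t$. By Hoeffding's inequality, conditionally on arm $t$, the corresponding bound for the second term is $\rho_t^2\sum_yw_{y\bar t}^2/n_{y\bar t}$. Multiplying by $\pi_{\bar t}^2$ and summing gives
$$\|\widehat{\mathrm{ATE}}-\mathrm{ATE}\|_{\rm sg}^2\lesssim\sum_{y,t}V_{yt}/n_{yt}.$$
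This proves the upper bound.

**Step 2: The first term of $V_{yt}$.** Fix a group $(y,t)$. Apply the relevant part of Lemma 2 with $h=256\epsilon/(\pi_{\bar t}\rho_t)$, which is at most $1/2$ for small $c$. In both parts, the one-draw divergence is at most $4h^2/(1+w_{yt}/\beta)$. By (F4),
$$n_{yt}\gtrsim L\pi_{\bar t}^2\rho_t^2(1+w_{yt}/\beta)/\epsilon^2.$$

**Step 3: The second term of $V_{yt}$.** If $a_{yt}\rho_{\bar t}<128\pi_{\bar t}\rho_t$, Step 2 already gives $n_{yt}\gtrsim LV_{yt}/\epsilon^2$. Otherwise, take $u_{\bar t}=Q(b)$ and $v_{\bar t}=Q(\beta)$. Then $g_{\bar t}(2)\le0$ and
$$g_{\bar t}(1)=\frac{\theta_{\bar t}(1-\theta_{\bar t})s}{\beta+\theta_{\bar t}s}\ge\frac{\rho_{\bar t}}8.$$
Give both groups in arm $t$ the distribution $Q(\beta+s/2)$. Then change group $(y,t)$ to $Q(\beta+s/2+hs/4)$, where $0<h\le1$. The one-draw divergence is at most $h^2$.

This changes $\pi_t\psi_{\bar t}$ by at least $a_{yt}\rho_{\bar t}h/64$. It changes $g_t$ from zero to a vector with $|g_t|\le\theta_th$, so it changes $\pi_{\bar t}\psi_t$ by at most $\pi_{\bar t}\rho_th$. The ATE gap is therefore at least $a_{yt}\rho_{\bar t}h/128$. Taking $h=256\epsilon/(a_{yt}\rho_{\bar t})$ in (F4) gives $n_{yt}\gtrsim La_{yt}^2\rho_{\bar t}^2/\epsilon^2$.

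We conclude that $n_{yt}\gtrsim LV_{yt}/\epsilon^2$ for every group. For small $c$ this forces $n_{yt}\ge2$, and then $mx_{yt}\ge n_{yt}/2$. The maximum of the four resulting bounds on $m$ is at least their average, which proves the lower bound. ∎

### A.6 Proof of Theorem 4

By (1), the gradient of the ATE with respect to $q_{yt}$ is
$$G_{yt}(z)=\pm\frac{\pi_{\bar t}p_{\bar t}(z)\mu_t(z)(1-\mu_t(z))}{q_{yt}(z)}\pm a_{yt}g_{\bar t}(z).\tag{8}$$
The second term is at most $1$ in absolute value. Let $\sigma_{yt}^2$ be the variance of $G_{yt}$ under $q_{yt}$, and put $J_{\mathbf x}(\mathbf q)=\sum_{y,t}\sigma_{yt}^2/x_{yt}$.

**Step 1: Upper bound for fixed $\beta$.** The ATE is smooth near the compact set $\mathcal Q_\beta$. Along any sequence $\mathbf q_m\to\mathbf q$ in this set, Taylor expansion and Lindeberg's theorem show that $\sqrt m$ times the plug-in error converges in law to $N(0,J_{\mathbf x}(\mathbf q))$. By compactness,
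$$\limsup_{\epsilon\to0}\epsilon^2m^*(\mathbf x)\le\zeta^2\max_{\mathcal Q_\beta}J_{\mathbf x}.\tag{9}$$

**Step 2: Lower bound for fixed $\beta$.** Let $\mathbf q$ have all entries above $\beta$ and all $\sigma_{yt}>0$. Set
$$f_{yt}=(G_{yt}-\mathbb E_{q_{yt}}G_{yt})/\sigma_{yt},\qquad q^h_{yt}=q_{yt}(1+hf_{yt}/\sqrt m).$$
For each $h$, this instance lies in $\mathcal Q_\beta$ once $m$ is large. Its ATE differs from that of $\mathbf q$ by $h\sum\sigma_{yt}/\sqrt m+O(1/m)$.

Under $\mathbf q$ and any adaptive policy, the observed values of $f$ are bounded martingale differences with conditional variance $1$. Expanding the log-likelihood ratio and applying the martingale central limit theorem verifies the hypothesis of (F5), with $\sigma=\sum\sigma_{yt}$.

For a fixed policy, we may instead normalize $f_{yt}$ by $x_{yt}\sqrt{J_{\mathbf x}}$ in place of $\sigma_{yt}$. Then (F5) holds with $\sigma=\sqrt{J_{\mathbf x}}$.

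If $0<\nu<\zeta\sigma$, then $2\Phi(-\nu/\sigma)>\delta$. So budgets $\lfloor\nu^2/\epsilon^2\rfloor$ cannot be accurate along any sequence $\epsilon\to0$. Hence
$$\liminf_{\epsilon\to0}\epsilon^2m^*\ge\zeta^2\Big(\sum_{y,t}\sigma_{yt}\Big)^2,\qquad\liminf_{\epsilon\to0}\epsilon^2m^*(\mathbf x)\ge\zeta^2J_{\mathbf x}(\mathbf q).\tag{10}$$
By continuity, (10) holds at every $\mathbf q\in\mathcal Q_\beta$ with all $\sigma_{yt}>0$.

**Step 3: A hardest instance.** For small $\beta$, take $u_1=Q(r_1^2\beta)$ and $v_1=Q(\beta)$. Take $u_0$ and $v_0$ to be $Q(r_0^2\beta)$ and $Q(\beta)$ with their first two coordinates exchanged.

As $\beta\to0$, (8) shows that $G_{y1}(z)=O(1)$ for $z\ne1$, while $p_0(1)\to1$. Therefore
$$\sigma_{y1}\sim\frac{\pi_0\mu_1(1)(1-\mu_1(1))}{\sqrt{q_{y1}(1)}},$$
and symmetrically for arm $0$. By the definition of $\mathbf x^*$, this says that $\sqrt\beta\,\sigma_{yt}\to Sx^*_{yt}$. Both lower bounds of the theorem now follow from (10). The factor $\sum(x^*_{yt})^2/x_{yt}$ exceeds $1$ for $\mathbf x\ne\mathbf x^*$, by Cauchy–Schwarz.

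**Step 4: The saddle point.** Fix $t$ and write $\theta=\theta_t$. For $\mu=\theta u/(\theta u+(1-\theta)v)$, define
$$F_t(u,v)=\mu^2(1-\mu)^2(1+r_t)\Big(\frac1u+\frac1{r_tv}\Big).$$
We claim that $F_t\le\kappa_t^2$ on $[1,\infty)^2$. Since $F_t$ is homogeneous of degree $-1$, it suffices to consider $u=1$ or $v=1$.

The function $F_t(1,v)$ is proportional to $(v^2+v/r_t)/(\theta+(1-\theta)v)^4$. Its logarithmic derivative is at most
$$\frac2v-\frac{4(1-\theta)}{\theta+(1-\theta)v}\le0\qquad(v\ge1),$$
because $\theta\le(1-\theta)v$. So it suffices to consider $v=1$.

The function $F_t(u,1)$ is proportional to $(u+u^2/r_t)/(1-\theta+\theta u)^4$. Its derivative has the sign of a quadratic with positive constant term and negative leading coefficient. Thus it first increases and then decreases on $(0,\infty)$, with a single critical point.

By Cauchy–Schwarz, $F_t(r^2,1)\ge\phi_\theta(r)^2$ for all $r>0$, with equality at $r=r_t$. The two sides therefore have the same derivative at $r_t$. By the choice of $r_t$, that derivative is zero if $r_t>1$ and nonpositive if $r_t=1$. Hence $u=r_t^2$ maximizes $F_t(u,1)$ on $[1,\infty)$, which proves the claim.

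Finally, bound each variance by a second moment and apply Minkowski's inequality to (8). Using $\sum_zp_{\bar t}(z)^2\le1$, we obtain, uniformly on $\mathcal Q_\beta$,
$$\sqrt{J_{\mathbf x^*}}\le\left(\sum_t\frac{S\pi_{\bar t}}{\beta\kappa_t}\sum_zp_{\bar t}(z)^2F_t\Big(\frac{u_t(z)}\beta,\frac{v_t(z)}\beta\Big)\right)^{1/2}+O(1)\le\frac S{\sqrt\beta}+O(1).$$
The $O(1)$ term depends only on $(a_{yt})$. Together with (9) and $m^*\le m^*(\mathbf x^*)+4$, this completes the proof. ∎
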